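# Gaussian Equivalence for Structured Covariance Matrices in Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of impulsive noise when the number $N$ of secondary data does not exceed their dimension $m$. The data are Gaussian vectors multiplied by arbitrary unknown textures, and the covariance matrix belongs to an arbitrary known family of metric entropy $p$. If $N\to\infty$ and $p\le\sqrt{mN^3}/\log^{16}N$, the data can be transformed into $(1-o(1))N$ vectors whose joint law approaches, in total variation, that of independent Gaussian vectors with the true covariance matrix, up to a common scale. Gaussian performance then carries over to every scale-free decision problem with bounded loss, with a vanishing fraction of the data lost. For bounded condition numbers, $p\le mN/\log^4N$ suffices. Two limits are also established. When $1\ll N\ll m$, the texture estimates that would use the true matrix can be reproduced for all families of entropy $p$ if and only if $p=o(\sqrt{mN^3})$. When $1\ll N^2\ll m$, some families of entropy $O(N^2\sqrt m)$ do not allow even two Gaussian vectors to be generated.

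**Index Terms**

SIRV, structured covariance matrix, Fixed Point estimate, texture estimation, comparison of experiments, total variation.

## I. INTRODUCTION

Adaptive processors are mostly designed and calibrated for Gaussian noise. Radar clutter is better described by Spherically Invariant Random Vectors (SIRV), in which each Gaussian observation has its own unknown power, called its texture. It is therefore important to know how much of the Gaussian theory survives, and how many additional data are needed.

Pascal, Forster, Ovarlez and Larzabal [1] answered this question for fixed $m$ and $N\to\infty$. In scale-invariant problems, Tyler's Fixed Point (FP) estimate [2], built from $N$ complex data, behaves like the sample covariance matrix of $mN/(m+1)$ Gaussian data. This comparison was refined in [3], [4], and finite-sample error bounds were obtained in [5], [6]. All these results require $N>m$.

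When $N\le m$, the FP estimate is undefined and a structure is imposed on the matrix. Robust estimates have been developed for convex structures [7] and sparse matrices [8]; see also [9] for contaminated data. Such analyses concern a particular estimate and loss, and their error bounds generally hold up to constants. They do not transfer the false alarm probabilities, limit laws or sharp thresholds of a general Gaussian procedure.

This paper compares the statistical experiments themselves, in the sense of Le Cam [10]; a related sample-generation problem is studied in [11]. For $N\le m$, and for every structure of entropy at most $\sqrt{mN^3}/\log^{16}N$, one transformation turns almost all the impulsive data into nearly Gaussian data. No assumption is made on the textures, and the structure enters the bound only through its entropy.

Several ideas are borrowed: the likelihood of a random subspace [12], the convex separation of diagonal and low-rank matrices [13], self-correction [14], random rotations in statistical reductions [15], and soft covering [16]. The main new ingredients are a texture estimate that works without an accurate estimate of the matrix, and a dimension-free normal approximation for rotated samples.

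Section II gives the model. Sections III and IV treat texture estimation and Gaussian equivalence, and Section V gives a limit to the equivalence. The long proofs are in the Appendices.

## II. PROBLEM FORMULATION

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm. Positive absolute constants are denoted by $c,C$. When convenient, a vector is identified with the diagonal matrix having the same entries.

### A. Statistical Framework

The secondary data are
$$\mathbf c_i=\sqrt{\tau_i}\,x_i,\qquad i=1,\dots,N,\qquad N\le m,$$
where the $x_i$ are independent $\mathcal N(0,M)$ vectors in $\mathbb R^m$. The textures $\tau_i>0$ are arbitrary and may depend on the $x_i$. Circular complex data are covered by stacking real and imaginary parts, which doubles $m$. Set
$$u_i=\mathbf c_i/|\mathbf c_i|,\quad U=[u_1\cdots u_N],\quad X=[x_1\cdots x_N],\quad q(x)=x^\top M^{-1}x.$$
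The directions $u_i$ do not involve the textures. They are independent of the variables $q(x_i)\sim\chi_m^2$.

The matrix $M$ belongs to a known family $\mathcal M$ of positive definite matrices, normalized by $\det M=1$. Let $\mathcal M_0\subset\mathcal M$ be a smallest subset such that every $M\in\mathcal M$ has some $M_0\in\mathcal M_0$ with
$$e^{-1/\sqrt m}M\preceq M_0\preceq e^{1/\sqrt m}M. \tag{1}$$
The *entropy* of the family is $p=\log\#\mathcal M_0$. For a linear structure with $d$ parameters and condition numbers at most $\kappa$, a volume argument gives $p\le Cd\log(m\kappa)$. For $k\ge1$, define
$$\eta_k=\frac{p}{\sqrt{mk^3}}+\sqrt{\frac km}+\frac1{\sqrt k}.$$

### B. Texture Estimates

If $M$ were known, the Maximum Likelihood (ML) estimate of $\tau_i$ would be $\tau_i^*=q(\mathbf c_i)/m$, whose relative error has order $m^{-1/2}$. These are the weights of the Theoretical Fixed Point benchmark of [1]. An estimate $\hat\tau$ is compared with them through
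$$\mathcal E^2=\min_{b\in\mathbb R}\frac mN\sum_{i=1}^N\Big(\log\frac{\hat\tau_i}{\tau_i^*}-b\Big)^2 .$$
Thus $\mathcal E\to0$ means that, apart from a common scale, the error caused by not knowing $M$ is negligible compared with the error of the benchmark.

The proposed estimate has two steps. The first uses only the subspace spanned by the data:
$$\widehat M=\arg\min_{M'\in\mathcal M_0}\det(U^\top M'^{-1}U), \tag{2}$$
with ties broken in a fixed order.

For the second step, fix an even $C^2$ function $\psi_1$ with $0\le\psi_1''\le1$, $|\psi_1'|\le2$, and $\psi_1(x)=x^2/2$ on $[-1,1]$. Put $\theta=\eta_N^{-1/3}\sqrt{N/m}$, $\psi(x)=\theta^2\psi_1(x/\theta)$, and
$$\Phi(t)=\operatorname{Tr}\psi\Big(\log\big(m^{-1}e^{t/2}U^\top\widehat M^{-1}Ue^{t/2}\big)\Big),\qquad t\in\mathbb R^N. \tag{3}$$
This function is coercive, and it is convex by Appendix B. With $\hat t$ its minimizer of least norm, define
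$$\hat\tau_i=|\mathbf c_i|^2e^{-\hat t_i}. \tag{4}$$

## III. TEXTURE ESTIMATION

**Theorem III.1 (Accuracy of $\hat\tau$)**

*For every family, every $M\in\mathcal M$ and all textures, estimate (4) satisfies*
$$E\min(\mathcal E^2,1)\le C\eta_N^{2/3}.$$

*Proof:* See Appendices A and B. ∎

**Theorem III.2 (Optimality of the entropy condition)**

*Fix $\beta>0$, and let $N\to\infty$ with $m/N\to\infty$. There are $c_\beta>0$ and families of entropy at most $\beta\sqrt{mN^3}$ such that, for large $N$, every estimate satisfies*
$$\max_{M\in\mathcal M}\Pr(\mathcal E\ge c_\beta)\ge1/3,$$
*even when all the textures equal one.*

*Proof:* See Appendix F. ∎

Hence, for $1\ll N\ll m$, the benchmark can be reproduced for all families of entropy at most $p$ exactly when $p=o(\sqrt{mN^3})$.

## IV. GAUSSIAN EQUIVALENCE

### A. Transformation of the Data

Fix $2\le k<N/2$ and set $n=N-2k$. The functions $h,h_0,\hat q$ below are even and homogeneous of degree two.

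1) For a unit vector $u$, apply (2)–(3) to the $k$ directions $u_1,\dots,u_{k-1},u$, and set
$$h(u)=m\exp\Big(-\hat t_k+\frac1{k-1}\sum_{i<k}\hat t_i\Big).$$

2) Let $\bar x$ contain the first $\lceil C\log N\rceil$ coordinates of $x$. Let $F$ be the FP estimate computed from $\bar u_1,\dots,\bar u_{k-1}$, and set $h_0(x)=\bar x^\top F^{-1}\bar x$.

3) Put $v=u/\sqrt{h_0(u)}$, $v_j=u_j/\sqrt{h_0(u_j)}$ and $t_0=1/(8\sqrt{3\log N})$. Define $\hat q(v)$ as the median of
$$\frac{h(v_j+tv)+h(v_j-tv)-2h(v_j)}{2t^2}, \tag{5}$$
for $j$ uniform on $\{k+1,\dots,2k\}$ and $t$ uniform on $[t_0,2t_0]$. A nonpositive median is replaced by one.

4) Draw independent $\Gamma_i\sim\chi_m^2$ and a uniform orthogonal $n\times n$ matrix $O$. Return
$$Y=\Big[\sqrt{\Gamma_i/\hat q(u_i)}\;u_i\Big]_{2k<i\le N}\,O .$$

These steps are well defined whenever the bounds below are nontrivial. The error is measured by
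$$\Delta=\sup_{M\in\mathcal M}E\,\inf_{s>0}d_{TV}\Big(\operatorname{Law}(Y\mid u_1,\dots,u_{2k}),\ \mathcal N(0,sM)^{\otimes n}\Big).$$

### B. Results

**Theorem IV.1 (Gaussian equivalence)**

*For $N\le m$, every family and all textures,*
$$\Delta\le C(\eta_k\log^3N)^{2/9}.$$
*In particular, if $N\to\infty$ and $p\le\sqrt{mN^3}/\log^{16}N$, the choice $k=\lceil N/\log^8N\rceil$ gives $\Delta\to0$ and $n/N\to1$.*

*Proof:* See Appendices C–E. ∎

For well-conditioned families, Step 1 can use the structured FP estimate instead. Take $h(x)=x^\top\widetilde M^{-1}x$, where $\widetilde M$ minimizes $\sum_{i<k}\log(u_i^\top M'^{-1}u_i)$ over $M'\in\mathcal M_0$.

**Theorem IV.2 (Well-conditioned families)**

*If $N\le m$ and the condition numbers in $\mathcal M$ are at most $\kappa$, this variant satisfies*
$$\Delta\le C_\kappa\Big[\Big(\frac p{km}+\frac1{\sqrt k}\Big)\log^2N\Big]^{1/3}.$$
*For fixed $\kappa$, $N\to\infty$ and $p\le mN/\log^4N$, the choice $k=\lceil N/\log N\rceil$ gives $\Delta\to0$ and $n/N\to1$.*

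*Proof:* See Appendix E. ∎

Consider any decision problem whose loss depends on the action and on $M$, and lies in $[0,1]$. Let $R_G(n)$ be its minimax risk with $n$ Gaussian data of unknown common power. Let $R_I(N)$ be its minimax risk with $N$ data of arbitrary textures.

**Corollary IV.1 (Transfer of performance)**
$$R_G(N)\le R_I(N)\le R_G(N-2k)+\Delta .$$

*Proof:* Equal textures give the first inequality. Applying a Gaussian procedure to $Y$ gives the second. ∎

**Remark IV.1**

The same argument applies to a detector that is invariant under a common scaling of its secondary data, provided the cell under test is independent of them. When it is fed with $Y$, its false alarm and detection probabilities differ by at most $\Delta$ from those obtained with $n$ Gaussian secondary data. This error is additive.

## V. A LIMIT TO THE EQUIVALENCE

### A. Result

**Theorem V.1 (Failure for larger families)**

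*Let $N\to\infty$ with $m/N^2\to\infty$. There are families of entropy at most $CN^2\sqrt m$ with the following property for large $N$. For every randomized map from the data to two vectors, there are $M\in\mathcal M$ and textures such that the output, taken modulo a common scale, is at total variation distance at least $1/4$ from two independent $\mathcal N(0,M)$ vectors.*

*Proof:* See Appendix F. ∎

The power $\sqrt m$ in Theorem IV.1 is therefore optimal. The optimal power of $N$ lies between $3/2$ and $2$ and is not determined here.

### B. Synthesis

Table I lists sample sizes sufficient for $\Delta\to0$ and $n/N\to1$, always with $N\le m$. Powers of $\log(m\kappa)$ are omitted.

TABLE I. SUFFICIENT NUMBERS OF SECONDARY DATA

| Structure | Entropy | General $\kappa$ | Bounded $\kappa$ |
|---|---|---|---|
| Linear, $d$ parameters | $d$ | $1+(d^2/m)^{1/3}$ | $1+d/m$ |
| Toeplitz | $m$ | $m^{1/3}$ | $1$ |
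| Rank $r$ plus white noise | $mr$ | $(mr^2)^{1/3}$ | $r$ |
| $M$ or $M^{-1}$ with $s$ nonzero entries per row | $ms$ | $(ms^2)^{1/3}$ | $s$ |

## VI. CONCLUSION

The analysis of [1] showed that impulsiveness costs few data when $N$ is much larger than $m$. The same conclusion holds for $N\le m$, and for all scale-free problems with bounded loss, whenever the entropy of the structure is below $\sqrt{mN^3}$ by a logarithmic factor. For $1\ll N\ll m$, the order $\sqrt{mN^3}$ is the exact threshold for reproducing the benchmark textures.

Two questions remain open. The first is the gap between Theorems IV.1 and V.1. The second is computational, since (2) searches a set that may be exponentially large.

## APPENDIX A. ACCURACY ON THE SPAN OF THE DATA

In Appendices A and B, write $\eta=\eta_N$ and $\rho=\sqrt{N/m}$. Assume that $\eta$ is below a small absolute constant, since Theorem III.1 is otherwise trivial. Set
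$$W=X^\top M^{-1}X/m,\qquad G=X^\top\widehat M^{-1}X/m,\qquad A=W^{-1/2}GW^{-1/2}.$$

**Lemma A.1**

*With probability at least $1-e^{-N}$, $\|\log A\|_1\le C\eta N\rho$.*

*Proof:* If $V_j$ is a uniform orthonormal $j$-frame in $\mathbb R^m$ and $\Lambda\succ0$ has determinant one, the normalization of the matrix angular Gaussian density [12] gives
$$E\det(V_j^\top\Lambda V_j)^{-m/2}=1 .$$
Apply this to $\Lambda=M^{1/2}M'^{-1}M^{1/2}$, for each $M'\in\mathcal M_0$ and $j\le N$. A uniform $j$-subspace of the span of $M^{-1/2}X$ is uniform in $\mathbb R^m$. By Markov's inequality and a union bound, with the stated probability,
$$E_L\det(A_L)^{-m/2}\le e^{p+2N}\quad\text{for all }j. \tag{6}$$
Here $A_L$ is the compression of $A$ to a uniform $j$-subspace $L\subset\mathbb R^N$.

Decompose $A=A_-\oplus A_+$, with $A_-\prec I\preceq A_+$, and let $j$ be the size of $A_-$. Put $\sigma=\|\log A\|_1$ and $\sigma_-=-\log\det A_-$. By (1) and (2), $\log\det A\le N/\sqrt m$. Hence
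$$\sigma_-\ge(\sigma-N/\sqrt m)/2. \tag{7}$$

Represent $L$ as the graph of an $(N-j)\times j$ matrix $B$, whose density is proportional to $\det(I+B^\top B)^{-N/2}$. Let $B_s=A_+^{s/2}BA_-^{-s/2}$.

The orthogonal group can be covered by $e^{CN^2}$ operator-norm balls of fixed radius, so $\Pr(\|B\|\le1/4)\ge e^{-CN^2}$. The map $B_1\mapsto B$ decreases singular values and has Jacobian at least $e^{-N\sigma/2}$. Consequently,
$$\Pr(\|B_1\|\le1/4)\ge e^{-N\sigma/2-CN^2}.$$

On this event $\|B_s\|\le1/4$ for $0\le s\le1$, and differentiation gives
$$\frac d{ds}\log\det(I+B_s^\top B_s)\le\frac{\|B_s\|^2}{1+\|B_s\|^2}\,\sigma\le\frac\sigma{17}.$$
Therefore
$$\log\det A_L=-\sigma_-+\log\frac{\det(I+B_1^\top B_1)}{\det(I+B^\top B)}\le-\sigma_-+\frac\sigma{17}.$$
Inequality (6) now yields
$$\frac m2\Big(\sigma_--\frac\sigma{17}\Big)-\frac{N\sigma}2\le p+CN^2 .$$
With (7) and $N\le m/4$, this gives $\sigma\le C(p+N^2+N\sqrt m)/m=C\eta N\rho$. ∎

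## APPENDIX B. PROOF OF THEOREM III.1

Put $K=\eta^{-1/3}$, so that $\theta=K\rho\le1$. Let $\mathcal G$ be the event on which the bound of Lemma A.1 holds and $\|W-I\|\le C\rho$. This event and all the further concentration events below fail with probability $O(1/N)$; see [17] for the standard inequalities.

The matrix $\widehat M$ depends only on the span of $X$. Hence the law of $(W,G,A)$ and the event $\mathcal G$ are invariant under simultaneous orthogonal conjugation.

*Gradient.* Let $\ell_i$ and $w_i$ be the ordered logarithms of the eigenvalues of $G$ and $W$. The Gel'fand–Naimark inequality [18] gives
$$\sum_i|\ell_i-w_i|\le\|\log A\|_1\le C\eta N\rho. \tag{8}$$
Thus all but $C\eta N$ of the $\ell_i$ lie in $[-C\rho,C\rho]$. Since $K\eta$ is small, there is a unique $b$ with $\sum_i\psi'(\ell_i+b)=0$, and $|b|\le C\rho$.

Use the coordinates $t_i=\log|x_i|^2+b+z_i$. The matrix in (3) becomes $G_z=e^be^{z/2}Ge^{z/2}$. The gradient $\gamma$ of $\Phi$ at $z=0$ is the diagonal of the traceless matrix $H=\psi'(\log G_0)$.

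By (8), $|\sum_i(w_i+b)|\le C\eta N\rho$. Also $(\psi')^2$ is $4\theta$-Lipschitz. It follows that
$$\|H\|_F^2\le\sum_i(w_i+b)^2+CK\eta N\rho^2\le\sum_iw_i^2+CK\eta N\rho^2 .$$
Moreover, $\sum_iw_i^2\le(1+C\rho)\|W-I\|_F^2$ and $E\|W-I\|_F^2=N(N+1)/m$. Conjugation invariance then gives
$$E[|\gamma|^2;\mathcal G]=\frac2{N+2}E[\|H\|_F^2;\mathcal G]\le2\rho^2(1+C\eta^{2/3}). \tag{9}$$
The map $O\mapsto|\operatorname{diag}(O^\top HO)|$ is $4\theta$-Lipschitz. Hence $|\gamma|\le C\rho$ except with probability $Ce^{-cN/K^2}$.

*Hessian.* Let $\lambda_i$ be the eigenvalues of $G_z$. Let $y_{ij}$ be the entries of a diagonal matrix $y$ in the corresponding eigenbasis. The second derivative formula for trace functions gives
$$\nabla^2\Phi[y,y]=\sum_{i,j}\big(\psi'(\log\lambda_i)-\psi'(\log\lambda_j)\big)\frac{\lambda_i+\lambda_j}{2(\lambda_i-\lambda_j)}\,y_{ij}^2,$$
with continuous extension at equal eigenvalues. All the coefficients are nonnegative, so $\Phi$ is convex. They are at least one when both logarithms lie in $[-\theta,\theta]$. Let $P_z$ project onto the eigenvectors with $|\log\lambda_i|>\theta$. Then
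$$\nabla^2\Phi[y,y]\ge\big(1-2\max_i|P_ze_i|^2\big)|y|^2. \tag{10}$$

Let $Q$ project onto the eigenvectors of $\log A$ with eigenvalues outside $[-\rho,\rho]$. Its rank is at most $C\eta N$, and its range is uniform given the rank. Hence $\max_i|Qe_i|^2\le C\eta$ with the required probability.

For $|z|\le C\rho$, write $G_z=D^\top AD$, where $D=W^{1/2}e^{(z+b)/2}$ satisfies $\|D-I\|\le C\rho$. Then
$$\|(G_z-I)D^{-1}(I-Q)\|=\|(D^\top A-D^{-1})(I-Q)\|\le C\rho .$$
On the range of $P_z$, the singular values of $G_z-I$ are at least $\theta/2$. Thus $\|P_z(I-Q)\|\le C/K$. By (10), the Hessian is at least $(1-C\eta^{2/3})I$ on this ball. Convexity shows that the minimizer satisfies
$$|\hat z|\le(1+C\eta^{2/3})|\gamma|. \tag{11}$$

*Removal of the benchmark error.* Set $\delta_i=\log(\tau_i^*/\hat\tau_i)$ and $g_i=\log(q(x_i)/m)$. A superscript $\circ$ denotes centering of the coordinates. Then $\hat z^\circ=\delta^\circ-g^\circ$. The vector $\delta$ is a function of $U$ and $M$, so it is independent of $g$.

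Since $|g|\le C\rho$ except with probability $O(1/N)$, the $U$-measurable event $\mathcal A=\{|\delta^\circ|\le C\rho\}$ has probability $1-O(1/N)$. By independence,
$$E[|\hat z^\circ|^2;\mathcal A]=E[|\delta^\circ|^2;\mathcal A]+\Pr(\mathcal A)(N-1)\operatorname{Var}g_1 .$$
The left side is at most $2\rho^2(1+C\eta^{2/3})$. This follows from (9) and (11), with $E|g|^4\le C\rho^4$ and Cauchy–Schwarz on the exceptional events. As $\operatorname{Var}g_1\ge2/m$,
$$E[|\delta^\circ|^2;\mathcal A]\le C\rho^2\eta^{2/3}.$$
Finally, $\mathcal E=|\delta^\circ|/\rho$. ∎

## APPENDIX C. REMOVAL OF RARE LARGE ERRORS

**Lemma C.1**

*There is an absolute $\alpha>0$ with the following property. Fix $h,h_0$, and suppose that, for some $b,b_0>0$ and a new direction $u$,*
$$\Pr\Big(\Big|\log\frac{h(u)}{bq(u)}\Big|>\varepsilon\Big)\le\alpha,\qquad\Pr\Big(\frac{h_0(u)}{b_0q(u)}\notin[\tfrac12,2]\Big)\le N^{-3}.$$
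*If $k\ge C\log N$ and $\varepsilon\log N\le c$, then*
$$\Pr\Big(\Big|\log\frac{\hat q(u)}{bq(u)}\Big|>C\varepsilon\log N\Big)\le3N^{-3},$$
*the probability being over $u$ and $u_{k+1},\dots,u_{2k}$.*

*Proof:* Work in whitened coordinates, and let $\mathcal B$ be the symmetric cone where the first approximation fails. For unit $\omega$, and $\omega'$ uniform on the sphere, put
$$\beta(\omega)=t_0^{-1}\int_{t_0/2}^{4t_0}\Pr(\omega'+t\omega\in\mathcal B)\,dt .$$

Let $z,z'$ be independent standard Gaussian vectors and $r=3\log N$. Gaussian hypercontractivity [19] states that $\|T_\varrho f\|_r\le\|f\|_2$ when $\varrho^2(r-1)\le1$, where $T_\varrho$ is the noise operator. Hence
$$\big\|\Pr(z'+tz\in\mathcal B\mid z)\big\|_r\le\sqrt\alpha\qquad(0\le t\le8t_0).$$
Each of $|z|/\sqrt m$ and $|z'|/\sqrt m$ lies in $[2/3,4/3]$ with probability at least $1/2$. When the first does, a change of variable in $t$ gives
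$$\beta(z/|z|)\le4t_0^{-1}\int_0^{8t_0}\Pr(z'+tz\in\mathcal B\mid z)\,dt .$$
Thus $\|\beta\|_r\le64\sqrt\alpha$. Consequently $\beta\le64e\sqrt\alpha$ outside a set of probability $N^{-3}$.

Fix $u$ outside this set and satisfying the bound on $h_0$. Call $(j,t)$ good if $u_j$ satisfies the bound on $h_0$ and none of $v_j,v_j\pm tv$ lies in $\mathcal B$. The bound on $h_0$ gives $|v|/|v_j|\in[1/2,2]$. For each $j$, the expected fraction of bad $t$ is therefore at most $4\beta+\alpha+N^{-3}\le1/4$.

By Hoeffding's inequality, more than half of the pairs are good, except with probability $N^{-3}$. For each good pair, the parallelogram identity shows that (5) equals $bq(v)(1+O(\varepsilon/t_0^2))$. The same holds for the median. ∎

## APPENDIX D. NORMAL APPROXIMATION AFTER ROTATION

Let $f$ be a square-integrable function of a standard Gaussian $m\times n$ matrix $Z$, with $f(ZO)=f(Z)$ for every orthogonal $O$. Its Hermite components have even degrees $2\alpha_1,\dots,2\alpha_n$ in the columns. Call a column *active* if $\alpha_i\ge1$ and *high* if $\alpha_i\ge2$. Let $w_{a,t}$ be the total squared norm of the components with $a$ active columns, of which $t$ are high.

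**Lemma D.1**
$$\binom nt w_{a,t}\le e^{8a}\|f\|_2^2 .$$

*Proof:* Write $f_\alpha$ for the components. Let $E_{li}=(z_l-\nabla_l)\cdot\nabla_i$ be the operator moving one Hermite degree from column $i$ to column $l$. Rotation invariance gives $(E_{li}-E_{il})f=0$ in each total degree. If $\alpha_i\ge1$ and $\alpha_l=0$, comparison of components gives
$$E_{li}f_\alpha=E_{il}f_{\alpha-e_i+e_l}.$$
The squared norm of the left side is $2\alpha_i\|f_\alpha\|_2^2$. The operator on the right has squared norm at most $2(2\alpha_i-1)$ on the relevant component. Hence
$$\|f_\alpha\|_2^2\le2\|f_{\alpha-e_i+e_l}\|_2^2. \tag{12}$$

Fix $j=\sum_i\alpha_i$, and let $S_b$ be the squared norm carried by patterns with this total and $b$ active columns. Multiply (12) by $\alpha_i-1$, and sum over these patterns, active $i$ and inactive $l$. Each resulting pattern receives weight at most $(b+1)j$, so
$$(j-b)(n-b)S_b\le2(b+1)jS_{b+1}.$$

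A pattern counted in $w_{a,t}$ has $j\ge a+t$ and $t\le a$. For $a\le n/4$, iterate over $b=a,\dots,a+t-1$, using $j/(j-b)\le2a/(a+t-b)$. Summation over $j$ gives
$$w_{a,t}\le\frac{(16a^2/n)^t}{t!}\|f\|_2^2 .$$
For $a>n/4$ this bound is trivial. Multiplication by $\binom nt\le n^t/t!$ completes the proof. ∎

**Lemma D.2**

*Let $n\le m$. Let $s$ be an even function on the sphere, with mean one and $|s-1|\le\xi/\sqrt m$, where $\xi\le c$. Let $Z'$ have columns $\sqrt{s(z_i/|z_i|)}\,z_i$, and let $O$ be an independent uniform orthogonal matrix. Then $d_{TV}(Z'O,Z)\le C\xi$.*

*Proof:* A column of $Z'$ has an even density $1+g$ relative to Gaussian measure. Integration of the radius gives
$$\|g\|_2^2=E\big(1-(s-1)^2\big)^{-m/2}-1\le\xi^2 .$$
For symmetric $B$ and uniform $\omega$,
$$|\langle g,z^\top Bz-\operatorname{Tr}B\rangle|=\big|E(s(\omega)-1)(m\omega^\top B\omega-\operatorname{Tr}B)\big|\le\xi\sqrt{2/m}\,\|B\|_F .$$
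The degree-two component of $g$ thus has norm at most $\xi/\sqrt m\le\xi/\sqrt n$.

Both laws are right invariant, so it suffices to consider invariant tests $0\le f\le1$. Expand $\prod_i(1+g(z_i))$ according to the sets of degree-two and high columns. Cauchy–Schwarz and Lemma D.1 give
$$|Ef(Z')-Ef(Z)|\le\sum_{a\ge1}\sum_{t\le a}\xi^an^{-(a-t)/2}\Big[\binom n{a-t}\binom ntw_{a,t}\Big]^{1/2}\le\sum_{a\ge1}(a+1)(e^4\xi)^a\le C\xi .$$
∎

## APPENDIX E. PROOFS OF THEOREMS IV.1 AND IV.2

*A common step.* Suppose that, for some $\nu\ge1/k$ and some $b$ depending only on $M,u_1,\dots,u_{k-1}$,
$$\Pr\Big(\sqrt m\,\Big|\log\frac{h(u)}{bq(u)}\Big|>\zeta\Big)\le\frac\nu{\zeta^2},\qquad0<\zeta\le1. \tag{13}$$
It will be shown that
$$\Delta\le C(\nu\log^2N)^{1/3}. \tag{14}$$
One may assume $\nu\log^2N\le c$, which implies $k\ge C\log^2N$.

By [6, Theorem 1.1], the FP estimate built from $k\ge Cd/\varepsilon^2$ data in dimension $d$ has relative operator error at most $\varepsilon$, up to scale, with probability $1-e^{-c\varepsilon^2k}$, for small $\varepsilon$. Together with chi-squared concentration, this verifies the hypothesis of Lemma C.1 on $h_0$, except with probability $e^{-ck}$. By Markov's inequality, its hypothesis on $h$ holds with $\varepsilon=\zeta/\sqrt m$, except with probability $\nu/(\alpha\zeta^2)$.

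Condition on the first $2k$ directions. After whitening, the columns constructed in Step 4, before rotation, are independent Gaussian vectors multiplied by $\sqrt{q(u_i)/\hat q(u_i)}$. Replace $\hat q$ by $bq$ on the exceptional set of Lemma C.1. This changes their joint law by at most $3N^{-2}$ on average.

After a common rescaling, Lemma D.2 applies with $\xi=C\zeta\log N$. Hence
$$\Delta\le C\zeta\log N+C\nu/\zeta^2+e^{-ck}+3N^{-2}.$$
The choice $\zeta=(\nu/\log N)^{1/3}$ proves (14).

*Theorem IV.1.* Use the notation of Appendix B for the $k$ directions in Step 1. Then
$$\log\frac{q(u)}{h(u)}=\frac k{k-1}\delta_k^\circ+\frac1{k-1}\sum_{i<k}\log\frac{q(u_i)}m .$$
The last term does not involve $u$. Exchangeability and Theorem III.1 give (13) with $\nu=C\eta_k^{2/3}$. ∎

*Theorem IV.2.* For $M'\in\mathcal M_0$, let $\lambda_i$ be the eigenvalues of $\Lambda=M^{1/2}M'^{-1}M^{1/2}$, and put $D=\sum_i\log^2\lambda_i\le C_\kappa m$. The Hellinger affinity between the two laws of a direction is
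$$E(\omega^\top\Lambda\omega)^{-m/4}=E\prod_i\Big(\frac{1+y}{1+y\lambda_i}\Big)^{1/2},$$
where $y$ has density proportional to $y^{m/4-1}(1+y)^{-m/2}$. This identity follows from the Gamma integral for a negative power.

Since $\sum_i\log\lambda_i=0$, convexity of $x\mapsto\log(1+ye^x)$ bounds the product by one. For $y\in[1/2,2]$, strong convexity bounds it by $e^{-c_\kappa D}$. The complementary event has probability at most $2e^{-cm}$. The affinity is therefore at most $3e^{-c_\kappa D}$.

By (1) and the definition of $\widetilde M$, its likelihood is at least $e^{-k\sqrt m/2}$ times that of $M$. Apply Markov's inequality to the square root of each likelihood ratio, and take a union bound. With probability at least $1-e^{-k}$, the choice $M'=\widetilde M$ has $D\le C_\kappa(p/k+\sqrt m)$.

Finally, $E\,\omega^\top\Lambda\omega\ge1$ and $\operatorname{Var}(\omega^\top\Lambda\omega)\le C_\kappa D/m^2$. Chebyshev's inequality gives (13) with $\nu=C_\kappa(p/(km)+k^{-1/2})$. ∎

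## APPENDIX F. PROOFS OF THEOREMS III.2 AND V.1

Consider the prior $M=I+a\Pi$, where $\Pi$ is a uniform projection of rank $2N$ and $a\to\infty$. These matrices have a common determinant, so their normalization is immaterial. Under this prior,
$$X^\top\Pi X=(1+a)W_1,\qquad X^\top(I-\Pi)X=W_2,$$
where $W_1,W_2$ are independent standard Wishart matrices with $2N$ and $m-2N$ degrees of freedom. With $T=X^\top X$, the frame $XT^{-1/2}$ is uniform and independent of $(W_1,W_2)$.

### A. Reduction to a Finite Family

Let $w_M$ be the density of the observation, $X$ or $U$, relative to its prior mixture law. Let $L\ge e^{4aN^2}$. Then, under the joint law,
$$\Pr(w_M>\sqrt L)\to0 .$$
Indeed, the log-likelihood ratio of $M$ against $I$ is at most $(a/2)\operatorname{Tr}W_1=aN^2(1+o_P(1))$. By Markov's inequality, replacing $I$ by the mixture, or $X$ by $U$, increases it by at most $O_P(1)$.

Draw $L$ independent matrices from the prior. Suppose that, for each observation, the sets of matrices for which an action succeeds form a class of VC dimension at most $v$. The VC maximal inequality [20] bounds the expected uniform error of the corresponding weighted empirical averages by $C\sqrt{vEw^2/L}$, for a weight $w$. With $w=w_M1\{w_M\le\sqrt L\}$, this is at most $C\sqrt vL^{-1/4}$.

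Hence, if $v=o(\sqrt L)$, some uniform prior on $L$ matrices has optimal success probability at most that of the original prior plus $o(1)$.

### B. Proof of Theorem III.2

Take $a=(\beta/5)\sqrt{m/N}$ and $L=\lfloor\exp(\beta\sqrt{mN^3})\rfloor$. The Schur complements $s_l=1/(W_l^{-1})_{11}$, $l=1,2$, are independent chi-squared variables with $N+1$ and $m-3N+1$ degrees of freedom. They are independent of all entries of $W_1,W_2$ other than the $(1,1)$ entries.

Condition on those other entries. The data then reveal only $(1+a)s_1+s_2$, whereas
$$q(x_1)=T_{11}-as_1+\text{a known quantity}.$$
The value $q(x_2)$ is known. The variables $(1+a)s_1$ and $s_2$ both have standard deviations of order $\sqrt m$, and after standardization they converge in total variation to independent Gaussians. Also $q(x_1)/m\to1$ in probability.

There is therefore $\sigma_\beta>0$ such that no estimate locates $\log(q(x_1)/q(x_2))$ within $\sigma_\beta/\sqrt m$ with probability above $1/4+o(1)$. The success sets are preimages of intervals, so the reduction gives a finite prior with success probability at most $1/2$.

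By exchangeability this holds for each pair $(2i-1,2i)$. With probability at least $1/3$, at least a quarter of these pairs fail. On that event $\mathcal E\ge c\sigma_\beta$. ∎

### C. Proof of Theorem V.1

Take $a=K\sqrt m$, where $K$ is a large constant, and textures $\tau_i=|x_i|^{-2}$. The observation is then $U$. Normalize the $m\times2$ output by $\|Y\|_F^2=2$. With $e=(1,\sqrt{-1})^\top$, consider the test
$$|e^\top Y^\top M^{-1}Ye|\le C_0/\sqrt m,\qquad\|\Pi Y\|_F^2\ge2aN/m. \tag{15}$$
Since $aN/m\to0$, a Gaussian pair passes with probability at least $0.9$ for suitable $C_0$. These tests have VC dimension polynomial in $m$. By the reduction, it suffices to show that every function $Y(U)$ passes with prior probability at most $0.6$.

Write $Y=UB+Y_\perp$, with $Y_\perp$ orthogonal to the span of $U$. Wishart concentration gives
$$\|U^\top U-I\|=o_P(1),\qquad\|\Pi U\|^2=O_P(aN/m).$$
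Given $U$, the law of $\Pi$ is invariant under rotations fixing that span. Therefore
$$\|\Pi Y_\perp\|_F^2=O_P(N/m),\qquad\|B^\top U^\top\Pi Y_\perp\|=o_P(m^{-1/2}).$$

Put $w=Be$, $s_i=\log|x_i|$, and $\Omega(s)=e^{-s}W_2e^{-s}=U^\top(I-\Pi)U$. Outside an event of vanishing probability, (15) implies $|w|\ge c$ and
$$\|\Omega(s)-I\|\le1/10,\qquad|w^\top\Omega(s)w-\phi(U)|\le C/\sqrt m, \tag{16}$$
for some function $\phi$. The constants do not depend on $K$.

Using the signs of the real or imaginary parts of the $w_i^2$, choose $\xi(U)\in\{-1,1\}^N$ such that $|\sum_i\xi_iw_i^2|\ge|w|^2/2$. Under the first condition in (16),
$$w^\top\big(\Omega(s+\varepsilon\xi)-\Omega(s)\big)w=-2\varepsilon\,w^\top\xi\,\Omega(s)w+O(\varepsilon^2|w|^2).$$
For $\varepsilon=C_1/\sqrt m$, with $C_1$ large and independent of $K$, conditions (16) cannot hold at both $s$ and $s+\varepsilon\xi$ when $|w|\ge c$.

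Given $(U,W_2)$, the log-density of $s$ is, up to a constant,
$$\frac{N-1}2\log\det(T-W_2)-\frac{\operatorname{Tr}T}{2(1+a)}+(N+1)\sum_is_i,\qquad T=e^sU^\top Ue^s .$$
The first two derivatives of $T$ in the direction $\xi$ have norms at most $4\|T\|$. Also $T-W_2=(1+a)W_1$, $E\|T\|^4\le Cm^4$ and $E\|W_1^{-1}\|^4\le CN^{-4}$. The density vanishes to high order at its boundary. Its expected Fisher information in the direction $\xi$ thus equals the expected negative second derivative, which is at most
$$C(m^2/a^2+Nm/a)=Cm/K^2+o(m).$$

The shift by $\varepsilon\xi$ therefore changes the conditional law of $s$ by at most $C/K+o(1)$ in expected total variation. Since the set defined by (16) is disjoint from its shift, the success probability is at most $1/2+C/K+o(1)$. This is below $0.6$ for large $K$. The reduction with $L=\lceil e^{4aN^2}\rceil$ gives entropy $O(N^2\sqrt m)$. ∎
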